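# On the Cost of Learning the Advantage Control Variate: Optimal Backup Schedules for Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting the advantage function from sampled rewards removes the variance caused by the policy. However, the advantage has to be learned, and its error accumulates along every multi-step backup. We determine the resulting cost for phased tabular temporal difference (TD) learning with horizon $H=1/(1-\gamma)$. Cost is counted in sweeps, where a sweep supplies one trajectory per state-action pair.

When the policy is the only source of return variance, the error can decay geometrically. Up to powers of $\log H$, the optimal worst-case time constant is $H$ for a fixed backup length or trace parameter, $\sqrt H$ for a fixed mixture of backups, and $4^{\sqrt{\log_2H}}$ for a schedule of backups. We prove upper and lower bounds in all three cases. The optimal schedule orders its backups like the marks on a ruler. In an arbitrary MDP, it learns a control variate that nearly matches the variance of the true advantage at every state, using $H^{o(1)}$ sweeps regardless of the number of states and actions.

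## 1 Introduction

Long backups move value information quickly, but they sum many random rewards (Sutton, 1988; Kearns & Singh, 2000). Pan & Schölkopf (2026) showed that the advantage function is a control variate for this sum. With the true advantage, only the variance caused by the environment remains, and in a deterministic environment nothing remains. Their guarantee assumes optimal control variate coefficients, and they leave learned coefficients open.

Learning the coefficients creates a feedback loop. A $k$-step backup adds up $k$ advantage errors, the resulting noise is written into the table, and the next backup adds it up again. De Asis & Sutton (2018) saw such methods diverge for long backups and large step sizes, and left the cause for future work. It is therefore unclear whether a learner can have both the speed of long backups and the variance of the true advantage.

We show that it can, and we determine the price. Write
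$$\Phi(H)=4^{\sqrt{\log_2H}},$$
which grows more slowly than every power of $H$. Our results are as follows.

- With a fixed $k$ or $\lambda$, the feedback cancels the benefit of long backups. For every step size and batch size, the worst-case time constant is $\tilde\Omega(H)$ sweeps, which one-step TD already achieves.
- A fixed mixture of a one-step backup and a Monte Carlo backup achieves $\sqrt H$. No fixed mixture improves on this by more than logarithmic factors.
- A recursive schedule achieves $\tilde O(\Phi(H))$, and every schedule needs $\tilde\Omega(\Phi(H))$.
- In every MDP, the recursive schedule delivers the oracle variance at each state, up to a factor $1+1/m$ and a geometrically small term, at $\tilde O(m\Phi(H))$ sweeps per cycle. It can be run on a single Markov trajectory.

Here $\tilde O$ and $\tilde\Omega$ hide only powers of $\log H$.

## 2 Background

Fix a finite MDP with bounded, possibly random rewards, a discount $\gamma\in(0,1)$, and a known policy $\pi$. Let $\mathcal X$ be the set of pairs $x=(s,a)$ with $\pi(a|s)>0$. Let $P$ be the transition matrix of the chain $x_j=(s_j,a_j)$, and put $M=\gamma P$. For $f\in\mathbb R^{\mathcal X}$, write
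$$\bar f(s)=\sum_a\pi(a|s)f(s,a),\qquad \tilde f(s,a)=f(s,a)-\bar f(s).$$
A table $Q$ gives a value estimate $\bar Q$ and an advantage estimate $\tilde Q$. Its error is $e=Q-Q^\pi$.

**Luck and the Oracle Variance.** Following Pan & Schölkopf (2024), the *luck* at step $j$ is $B_j=r_j+\gamma V^\pi(s_{j+1})-Q^\pi(x_j)$. Telescoping gives
$$\sum_{j\ge0}\gamma^j\big(r_j-A^\pi(x_j)\big)=V^\pi(s_0)+\sum_{j\ge0}\gamma^jB_j .$$
The oracle estimator $V_{\text{MC-A}}(s)$ of Pan & Schölkopf (2026) averages $n$ independent copies of the left side. Hence
$$\operatorname{Var}(V_{\text{MC-A}}(s))=\frac{\sigma^2(s)}n,\qquad \sigma^2(s)=\mathbb E\Big[\sum_{j\ge0}\gamma^{2j}B_j^2\,\Big|\,s_0=s\Big].$$
An MDP is *luck-free* if $B_j\equiv0$. All deterministic environments are luck-free, and so are some stochastic ones.

**Phased TD with Control Variates.** A *sweep* consists of one on-policy trajectory from each $x\in\mathcal X$. Sweeps are independent, but the trajectories within a sweep may have any fixed joint law. In particular, they may overlap.

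A *phase* with weights $w=(w_j)_{j\ge0}$ and batch size $n$ draws $n$ sweeps and sets
$$Q'(x)=Q(x)+\frac1n\sum_{i=1}^n\sum_{j\ge0}w_j\gamma^j\delta_j^{x,i},\qquad \delta_j=r_j+\gamma\bar Q(s_{j+1})-Q(x_j).\tag{1}$$
We allow all real weights with $|w_0|\le1$ and $\sum_j|w_j|\gamma^j<\infty$.

The weights $w_j=\mathbb I(j<k)$ give the $k$-step target with the learned advantage subtracted,
$$r_0+\sum_{j=1}^{k-1}\gamma^j\big(r_j-\tilde Q(x_j)\big)+\gamma^k\bar Q(s_k).$$
This target differs from $Q^\pi(x_0)$ by
$$\sum_{j=0}^{k-1}\gamma^jB_j-\sum_{j=1}^{k-1}\gamma^j\tilde e(x_j)+\gamma^k\bar e(s_k).\tag{2}$$
The summands of the two sums are mutually orthogonal martingale differences.

We call the weights *standard* if $w_j=\alpha\lambda^j\,\mathbb I(j<k)$, with $\alpha\in(0,1]$, $\lambda\in[0,1]$ and $1\le k\le\infty$. These give the phased on-policy forms of Expected Sarsa, $k$-step Sarsa with control variates, $Q^\pi(\lambda)$ and Retrace$(\lambda)$.

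**Schedules and Cost.** A *schedule* is a sequence of pairs $(w^t,n_t)$ chosen in advance. It may depend on $H$. After $T$ phases, its cost and error are
$$C_T=\sum_{t\le T}n_t,\qquad \mathrm{MSE}_T=\max_s\mathbb E\big[(\bar Q^T(s)-V^\pi(s))^2\big].$$
Its *time constant* is the infimum of all $\tau>0$ such that $\sup_T\exp(C_T/\tau)\,\mathrm{MSE}_T<\infty$ for every luck-free MDP with horizon $H$, every initial table and every law of the sweeps. A *fixed rule* is a schedule that repeats one pair $(w,n)$.

## 3 A Fixed Rule with Time Constant $\sqrt H$

In a luck-free MDP, Equation 2 shows that a one-step phase multiplies $\max_x\mathbb E[e(x)^2]$ by at most $\gamma^2$. With $n=1$, its time constant is at most $H$. Mixing in a small Monte Carlo component improves this quadratically.

**Proposition 1.** *Let $\alpha=1/(1+\sqrt H)$, $w_0=1$, $w_j=\alpha$ for $j\ge1$, and $n=1$. In every luck-free MDP,*
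$$\mathrm{MSE}_T\le H(1-\alpha)^{2T}\|e^0\|_\infty^2 .$$

*Proof.* Let $\nu_0$ be the law of $x_0$ given $s_0=s$, and put $\mu=\sum_j\gamma^j\nu_0P^j$. This measure has mass $H$ and satisfies $\gamma^j\mu P^j\le\mu$. Its actions are distributed according to $\pi$, so $\mu(e^2)=\mu(\bar e^2)+\mu(\tilde e^2)$.

By Equation 2, the new error is $(1-\alpha)\gamma\bar e(s_1)-\alpha\sum_{j\ge1}\gamma^j\tilde e(x_j)$, a sum of orthogonal terms. Since $\alpha^2H=(1-\alpha)^2$,
$$\mathbb E[\mu(e'^2)\mid e]\le(1-\alpha)^2\mu(\bar e^2)+\alpha^2H\mu(\tilde e^2)=(1-\alpha)^2\mu(e^2).$$
Iterate, and use $\bar e(s)^2\le\mu(e^2)\le H\|e\|_\infty^2$. ∎

The short backup removes the noise that the long backup injects. We next apply this idea at many time scales at once.

## 4 The Ruler Schedule

**Size and Energy of the Error.** Fix any distribution $\nu_0$ on $\mathcal X$, and define
$$\nu=\sum_{j\ge0}\gamma^{2j}\nu_0P^j,\qquad \|e\|^2=\nu(e^2),\qquad \sigma^2=\mathbb E_{\nu_0}\sum_{j\ge0}\gamma^{2j}B_j^2 .$$
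The measure $\nu$ has mass at most $H$, and $\gamma^2\nu P=\nu-\nu_0$. Consequently,
$$D(e):=\|e\|^2-\|Me\|^2=\nu_0(e^2)+\gamma^2\sum_x\nu(x)\operatorname{Var}\big(e(x_1)\mid x_0=x\big)\ \ge\ \nu_0(e^2)+\gamma^2\nu P(\tilde e^2).\tag{3}$$
Thus $D$ is a nonnegative quadratic form. For a random vector $e$, define its *size* and *energy* by
$$N(e)=\mathbb E\|e\|^2,\qquad \mathcal E(e)=\sup_{l\ge0}\mathbb E\,D(M^le)\le N(e).$$
Both are subadditive over vectors $f,g$ with $\mathbb E[fg^\top]=0$. Neither increases when a convex combination of powers of $M$ is applied.

A *$K$-phase* uses $w_j=(1-j/K)_+$, which averages the $k$-step targets over $k=1,\dots,K$. It maps $e$ to $L_Ke+\xi$, where $L_K=\frac1K\sum_{k=1}^KM^k$ and $\mathbb E[\xi\mid e]=0$.

**Lemma 1.** *A $K$-phase with batch size $n$ satisfies*
$$\mathcal E(L_Ke)\le\frac{N(e)}K,\qquad N(\xi)\le\frac{5K}n\big(\mathcal E(e)+\sigma^2\big).$$

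*Proof.* By convexity, $D(M^lL_Ke)\le\frac1K\sum_{k=1}^KD(M^{l+k}e)$. The sum telescopes to at most $\|e\|^2$, which proves the first claim.

For the second, fix $k\le K$. Take the variance of each term of Equation 2 given $e$ and $x_0$, and integrate $x_0$ against $\nu$. Using $\gamma^{2j}\nu P^j\le\nu$ and Equation 3, the three results are at most
$$k\sigma^2,\qquad kD(e),\qquad \|e\|^2-\|M^ke\|^2=\sum_{l<k}D(M^le).$$
Take expectations over $e$, and apply Minkowski's inequality over the three terms and over $k$. This gives $nN(\xi)\le K(\sigma+2\sqrt{\mathcal E(e)})^2\le5K(\sigma^2+\mathcal E(e))$. ∎

A long backup thus converts size into a little energy, and energy into a lot of fresh noise. It should be preceded by shorter backups that lower the energy, and followed by shorter backups that smooth the new noise.

**The Schedule.** Fix an integer $m\ge1$, and set
$$b_j=2^{\lfloor j/2\rfloor+2},\qquad K_0=1,\qquad K_j=b_jK_{j-1}=2^{2j+\lfloor j^2/4\rfloor}.$$
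A *level-$j$ phase* is a $K_j$-phase with batch size $100\,m\,b_j^2$. Let $\mathcal R_0$ be empty, and let
$$\mathcal R_j=(\mathcal R_{j-1},\ \text{a level-}j\text{ phase},\ \mathcal R_{j-1}).$$
The levels appear in the order $1,2,1,3,1,2,1,\dots$. A *cycle* is $\mathcal R_J$, where $J$ is minimal with $K_J\ge8H$.

Level $j$ occurs $2^{J-j}$ times in a cycle, and $J\le2\sqrt{\log_2H}+2$. A cycle therefore costs at most
$$1600\,mJ2^J=O\big(m\,\Phi(H)\sqrt{\log 2H}\big)\quad\text{sweeps}.$$

**Theorem 1.** *In every MDP and for every $\nu_0$, the error $e$ after $R\ge1$ cycles satisfies*
$$\mathbb E\,\nu_0(e^2)\le\mathcal E(e)\le\frac{\sigma^2}m+2^{-R}\|e^0\|_\infty^2 .$$

The proof is in Appendix A.1. The bound on the energy is what makes the table useful as a control variate. A bound on the pointwise error alone would be multiplied by $H$ along a trajectory.

**Corollary 1.** *After $R\ge1$ cycles, let $\hat V(s)$ average $\sum_{j\ge0}\gamma^j(r_j-\tilde Q(x_j))$ over $n$ fresh trajectories from $s$. Then $\hat V$ is unbiased and, for every state $s$,*
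$$\operatorname{Var}(\hat V(s))\le\Big(1+\frac1m\Big)\operatorname{Var}(V_{\text{MC-A}}(s))+\frac{2^{-R}\|e^0\|_\infty^2}n .$$

*Proof.* Let $\nu_0$ be the law of $x_0$ given $s_0=s$. Given $e$, each trajectory has the centered error $\sum_j\gamma^j(B_j-\tilde e(x_j))$, with variance $\sigma^2(s)+\nu(\tilde e^2)$. Equation 3 gives $\nu(\tilde e^2)\le D(e)$. Apply Theorem 1. ∎

**How Many Transitions Does a Sweep Take?** Because trajectories may overlap, a sweep can be cut out of one path. Suppose the chain on $\mathcal X$ is irreducible. Let $t_{\rm cov}$ be the largest expected time, over starting states, to visit all pairs.

**Corollary 2.** *Let rewards lie in $[0,1]$, let $n,m\ge1$, and let $\varepsilon\in(0,1)$. A single trajectory of expected length*
$$O\big((t_{\rm cov}+H)\,(n+mH^{o(1)})\log(2H/\varepsilon)\big)$$
*gives an estimate whose root mean squared error is at most $\sigma(s)\sqrt{(1+1/m)/n}+\varepsilon$ at every state $s$. The method uses $O(1)$ amortized arithmetic operations per transition and $O(|\mathcal X|)+H^{1+o(1)}$ memory.*

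The proof is in Appendix A.2.

## 5 Lower Bounds

Each level of the ruler roughly doubles the cost. It multiplies the backup length by about the square root of that cost. After $J$ levels we have $\log_2K_J\approx J^2/4$, which explains $\Phi$. The next theorem shows that no choice of weights and batch sizes does substantially better.

**Theorem 2.** *There is a universal $c>0$ such that, for all sufficiently large $H$, some luck-free MDP with horizon $H$, $O(\log H)$ states and actions, and rewards in $[-1,1]$ has the following property. With $Q^0=0$ and independent trajectories, every schedule satisfies, for all $T\ge1$,*
$$\mathrm{MSE}_T\ge\frac{c}{C_T\log^6H}\exp\Big(-\frac{C_T\log^{7/2}H}{c\,\Phi(H)}\Big).$$

The proof is in Appendix A.3. The prefactor $1/C_T$ is the ordinary Monte Carlo rate. Up to logarithmic factors, no schedule improves on that rate until it has spent $\Phi(H)$ sweeps.

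The same MDP also gives the lower bounds for fixed rules, which completes the picture.

**Theorem 3.** *For large $H$, the best time constant in each class of schedules lies between the following bounds, up to universal constant factors.*

| Class of schedules | Lower bound | Upper bound |
|---|---|---|
| Fixed rules with standard weights | $H/\log^3H$ | $H$ |
| All fixed rules | $\sqrt H/\log^{3/2}H$ | $\sqrt H$ |
| All schedules | $\Phi(H)/\log^{7/2}H$ | $\Phi(H)\sqrt{\log H}$ |

The proof is in Appendix A.4.

## 6 Illustration

Consider the deterministic ring of Pan & Schölkopf (2026), enlarged to $H$ states for an integer $H\ge2$. Two equally likely actions advance the agent by one state and pay different rewards. This MDP is luck-free, and $t_{\rm cov}=O(H\log H)$. By Corollary 2, the ruler schedule reaches accuracy $\varepsilon$ in $H^{1+o(1)}\log(2/\varepsilon)$ transitions.

Online one-step Expected Sarsa needs $\Omega(H^2)$ transitions to halve a constant positive initial error, for any step sizes in $[0,1]$. Indeed, during a lap every state but the last bootstraps from the previous lap, so the smallest error retains at least a fraction $\gamma^2$ of its value. Plain Monte Carlo keeps the action variance and needs on the order of $\varepsilon^{-2}$ returns.

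## 7 Related Work

The phased analysis of backup lengths is due to Kearns & Singh (2000), who derived decreasing schedules of $k$ for TD without control variates. Pan & Schölkopf (2026) compared the variances of phased TD and Monte Carlo. They also bounded the variance of Direct Advantage Estimation (DAE; Pan et al., 2022) with optimal coefficients by that of MC-A. Their oracle is our benchmark, and Equation 3 is a form of the variance recursion of Sobel (1982) that they use.

The targets in Equation 1 are known (Harutyunyan et al., 2016; Munos et al., 2016; De Asis & Sutton, 2018). The estimator in Corollary 1 is the on-policy doubly robust estimator (Jiang & Li, 2016). Daley et al. (2024) showed that averaging backup lengths, including just two, can reduce variance.

Geometric convergence through repeatedly improved control variates goes back to Halton (1962) and was developed for value functions by Munos (2006). In our setting, that approach corresponds to the standard rule $w\equiv1$, whose time constant is $\tilde\Omega(H)$ by Theorem 3. We know of no earlier subpolynomial rate for these updates, and of no lower bound over their schedules.

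For a single trajectory, Chen et al. (2021) give bounds for multi-step TD that are polynomial in $H$ and $1/\varepsilon$. Peng (2026) proves that one-step TD needs $H^3/(\mu_{\min}\varepsilon^2)$ transitions plus a hitting time, up to logarithms, where $\mu_{\min}$ is the least stationary probability. That rate is minimax. Corollary 2 depends on the instance: it is smaller when luck is small and the chain is covered quickly, but not in every MDP. Known $\Omega(H)$ bounds for accelerating value iteration (Goyal & Grand-Clément, 2023) concern methods built from one-step backups.

Smoothing before and after a coarse correction is the basic idea of multigrid (Brandt, 1977). Ruler-shaped step sizes accelerate gradient descent (Altschuler & Parrilo, 2023). The function $\Phi$ also arises in the analysis of reversible pebbling (Knill, 1995). Our proofs do not use these results.

## 8 Discussion

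With a learned advantage, the order in which backups are applied changes the rate of TD learning from polynomial to subpolynomial in the horizon. Short backups are needed throughout, because they remove the part of the error that long backups amplify.

The results have the following limitations.

1. The lower bounds concern Equation 1 with schedules chosen in advance, and they count sweeps. They are not information-theoretic. In a luck-free MDP, one can store a transition from each pair and solve a linear system for $Q^\pi$.
2. We read the advantage off the table. The small-sample behavior of the least-squares estimator in DAE is not settled here.
3. The constants of the ruler schedule are large, so its advantage is asymptotic. Proposition 1 has small constants.
4. Function approximation and off-policy data are not covered.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

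A phase is a random affine map of the error. To make it linear, we append a deterministic coordinate $\chi$ that multiplies the luck terms and is never updated. For $f=(e,\chi)$, put $\mathcal E(f)=\mathcal E(e)+\chi^2\sigma^2$. We use $N(f)=N(e)$ only when $\chi=0$.

A level-$j$ phase is then $L+\Xi$. Here $L$ applies $L_{K_j}$ to $e$, $\mathbb E\,\Xi=0$, and the output of $\Xi$ has $\chi=0$. Lemma 1 gives
$$N(\Xi f)\le\omega_j\,\mathcal E(f),\qquad \omega_j=\frac{K_j}{20mb_j^2}.$$
Let $F_j$ be the random linear map of $\mathcal R_j$, and write $F_j=\bar F_j+\Delta_j$ with $\bar F_j=\mathbb E F_j$. The mean $\bar F_j$ acts on $e$ as a convex combination of powers of $M$. The output of $\Delta_j$ has $\chi=0$.

**Lemma 2.** *There are numbers $\epsilon_j\le1/(8m)$, $\rho_j\le K_j/(40m)$ and $h_j\le2/K_j$ such that, for every $f$ independent of $F_j$,*
$$\text{(a)}\ N(\Delta_jf)\le\epsilon_jN(f),\qquad \text{(b)}\ \mathcal E(\Delta_jf)\le\epsilon_j\mathcal E(f),$$
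$$\text{(c)}\ N(\Delta_jf)\le\rho_j\mathcal E(f),\qquad \text{(d)}\ \mathcal E(F_jf)\le h_jN(f).$$
*In (a) and (d) we assume $\chi=0$.*

*Proof.* For $j=0$, take $\epsilon_0=\rho_0=0$ and $h_0=1$.

For the inductive step, write $F_j=F'(L+\Xi)F$, where $F=\bar F+\Delta$ and $F'=\bar F+\Delta'$ are independent copies of $F_{j-1}$. Let $\epsilon,\rho,h$ be the constants at level $j-1$. Put $u=1+\epsilon$, $K=K_j$ and $\omega=\omega_j$.

Since $\bar Ff$ and $\Delta f$ are uncorrelated, the hypothesis and Lemma 1 give
$$N(Ff)\le uN(f),\qquad \mathcal E(Ff)\le u\,\mathcal E(f),$$
$$\mathcal E(LFf)\le\frac uKN(f),\qquad \mathcal E(LFf)\le\Big(1+\frac\rho K\Big)\mathcal E(f).$$
Now expand
$$\Delta_jf=F'\Xi Ff+\Delta'LFf+\bar FL\Delta f .$$
The first term is centered given $(F',F,f)$, and the second is centered given $(F,f)$. The three terms are therefore mutually uncorrelated. Bounding them in order yields
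$$\begin{aligned}
N(\Delta_jf)&\le\big[u\omega h+\rho u/K+\epsilon\big]N(f),\\
\mathcal E(\Delta_jf)&\le\big[h\omega u+\epsilon(1+\rho/K)+\rho/K\big]\mathcal E(f),\\
N(\Delta_jf)&\le\big[u^2\omega+\rho(1+\rho/K)+\rho\big]\mathcal E(f).
\end{aligned}$$
In the same way, $F_jf=F'LFf+F'\Xi Ff$ gives
$$\mathcal E(F_jf)\le\big[u^2/K+h^2\omega\big]N(f).$$
The first two brackets are equal, and we call their value $\epsilon_j$. We call the other two $\rho_j$ and $h_j$.

We have $u\le9/8$, $b_j\ge4$, $h\le2b_j/K$ and $\rho\le K/(40mb_j)$. Hence
$$\frac{m\rho_j}K\le\frac{(9/8)^2}{320}+\frac{2+1/160}{160}<\frac1{40},\qquad Kh_j\le\frac{81}{64}+\frac15<2,$$
and
$$1+\epsilon_j=u\Big(1+\omega h+\frac\rho K\Big)\le(1+\epsilon_{j-1})\Big(1+\frac1{8mb_j}\Big).$$
Since $\sum_{i\ge1}1/b_i=3/4$, it follows that $1+\epsilon_j\le\exp(3/(32m))\le1+1/(8m)$. ∎

We now prove the theorem. Put $K=K_J$ and $\bar F=\bar F_J$. The error after $i$ cycles is $v_i+z_i$, where $v_i$ arises from the input $(e^0,0)$ and $z_i$ from the input $(0,1)$.

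**The initial error.** By (d) and $K\ge8H$, for every $\nu_0$,
$$\mathbb E\,\nu_0(v_i^2)\le\mathcal E(v_i)\le\frac2KN(v_{i-1})\le\frac14\max_x\mathbb E[v_{i-1}(x)^2].$$
Taking point masses for $\nu_0$ gives $\max_x\mathbb E[v_i(x)^2]\le4^{-i}\|e^0\|_\infty^2$. Therefore $\mathcal E(v_R)\le4^{-R}\|e^0\|_\infty^2$ for every $\nu_0$.

**The luck.** We have $z_0=0$ and $z_i=\bar Fz_{i-1}+\xi_i$, where $\xi_i$ is a fresh copy of $\Delta_J$ applied to $(z_{i-1},1)$. The $\xi_i$ are martingale differences. Let $\Sigma_i=\mathbb E[z_iz_i^\top]$ and $\Omega_i=\mathbb E[\xi_i\xi_i^\top]$. Since $\mathbb Ez_{i-1}=0$,
$$\Omega_i=\mathbb E\big[\Delta_J\operatorname{diag}(\Sigma_{i-1},1)\Delta_J^\top\big],\qquad \Sigma_i=\bar F\Sigma_{i-1}\bar F^\top+\Omega_i .$$
These maps preserve the semidefinite order, and $\Sigma_0=0$. Hence $\Sigma_i$ and $\Omega_i$ are nondecreasing, and
$$\mathcal E(z_i)\le\sup_{l\ge0}\sum_{t\ge0}\mathbb E\,D(M^l\bar F^t\xi_i).\tag{4}$$

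Because $\bar F$ contains the factor $L_K$, we can write $\bar F^t=\mathbb E[M^{S_t}]$ with $S_t=\sum_{i\le t}(Y_i+U_i)$. Here all variables are independent nonnegative integers, and $U_i$ is uniform on $\{1,\dots,K\}$.

Fix $k$, and let $Z$ count the indices $t\ge1$ with $S_t-U_t\in[k-K,k-1]$. The corresponding intervals $(S_t-U_t,S_t]$ are disjoint and have total length at most $2K$. Since $U_t$ is independent of $S_t-U_t$, we get $\frac K2\mathbb EZ\le2K$. Thus
$$\sum_{t\ge1}\Pr(S_t=k)=\frac{\mathbb EZ}K\le\frac4K .$$
By convexity and telescoping, the terms with $t\ge1$ in Equation 4 sum to at most $4N(\xi_i)/K$. Parts (b) and (c) now give
$$\mathcal E(z_i)\le\mathcal E(\xi_i)+\frac4KN(\xi_i)\le\frac1{4m}\big(\mathcal E(z_{i-1})+\sigma^2\big).$$
By induction, $\mathcal E(z_i)\le\sigma^2/(3m)$.

Finally, $D(v+z)\le\frac32D(v)+3D(z)$, and $\frac32\cdot4^{-R}\le2^{-R}$ for $R\ge1$. ∎

### A.2 Proof of Corollary 2

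To collect a sweep of $K$-step trajectories, wait until the path reaches a fixed reference state. Continue until every pair has been visited, and then take $K$ more steps. Assign to each pair the $K$ steps that follow its first visit.

By the strong Markov property, each assigned trajectory has the correct law and successive sweeps are independent. A sweep takes $O(t_{\rm cov}+K)$ expected transitions. Moreover, $K_J<8Hb_J=H^{1+o(1)}$.

Start from $Q^0=0$, so that $\|e^0\|_\infty\le H$, and run $R=\lceil2\log_2(2H/\varepsilon)\rceil$ cycles. Then form the estimator of Corollary 1 from first visits to states in $n$ further sweeps, truncated at $k=\lceil H\ln(2H/\varepsilon)\rceil$ steps. The error of one truncated return is
$$\sum_{j<k}\gamma^j\big(B_j-\tilde e(x_j)\big)-\gamma^kV^\pi(s_k).$$
The last term is at most $\varepsilon/2$ in absolute value. As in Corollary 1, the average of the first term has variance at most $((1+1/m)\sigma^2(s)+\varepsilon^2/4)/n$. This proves the bounds on error and length.

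For the computation, let $U_t=\sum_{j<K}\gamma^j\delta_{t+j}$ and $W_t=\sum_{j<K}(1-j/K)\gamma^j\delta_{t+j}$. Then
$$U_t=\delta_t+\gamma U_{t+1}-\gamma^K\delta_{t+K},\qquad W_t=\delta_t+\gamma\big(W_{t+1}-U_{t+1}/K\big).$$
A backward pass over a buffer of $2K$ transitions therefore produces $K$ targets in $O(K)$ operations. The final truncated returns are computed like $U_t$. ∎

### A.3 Proof of Theorem 2

**The environment.** Let $\ell=\lfloor\log_4H\rfloor$ and $q_i=4^{-i}$. The states are a hub $0$ and leaves $1,\dots,\ell$. The state chain $P_{\mathcal S}$ has $P_{\mathcal S}(0,i)=P_{\mathcal S}(i,0)=q_i$ for each leaf $i$, with all remaining probability on self-loops.

Each leaf has one action. The hub has the following actions:

- $a^*$ and $a^\circ$ each have probability $1/3$ and draw the next state from $P_{\mathcal S}(0,\cdot)$;
- for $0\le i\le\ell$, action $\mathrm{go}_i$ has probability $P_{\mathcal S}(0,i)/3$ and leads to state $i$.

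Write $x^*=(0,a^*)$ and $x^\circ=(0,a^\circ)$. The reward is $r_j=-\mathbb I(x_j=x^*)+\frac\gamma3\mathbb I(s_{j+1}=0)$. Then $Q^\pi=-\mathbf 1_{x^*}$, the MDP is luck-free, and $e^0=\mathbf 1_{x^*}$.

The matrix $P_{\mathcal S}$ is symmetric and its diagonal entries exceed $2/3$, so it is positive semidefinite. Its constant eigenvector then gives $P_{\mathcal S}^j(0,0)\ge1/(\ell+1)$ for all $j$. The next lemma shows that every time scale is visible from the hub.

**Lemma 3.** *For $1\le k<\ell$, the matrix $I-P_{\mathcal S}$ has an eigenvalue $\theta_k\in(q_{k+1},q_k)$ with a unit eigenvector $\phi_k$ satisfying $\phi_k(0)^2\ge1/(16(\ell+1)^2)$.*

*Proof.* The function $1+\sum_iq_i/(q_i-\theta)$ runs from $-\infty$ to $+\infty$ on this interval, so it has a root $\theta$. The vector with $\phi(0)=1$ and $\phi(i)=q_i/(q_i-\theta)$ is then an eigenvector, and its entries sum to zero.

If $\theta\le q_k/2$, its positive entries are at most $2$. Otherwise $\theta>2q_{k+1}$, and its negative entries are at least $-1$. In both cases $\|\phi\|_2\le\|\phi\|_1\le4(\ell+1)$. ∎

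Put $\theta_0=1$, $z_k=\gamma(1-\theta_k)$, $\theta_*=\theta_{\ell-1}$ and $z_*=z_{\ell-1}$. Consecutive $\theta_k$ differ by a factor less than $16$, and $1/H<\theta_*<16/H$.

**Notation for a schedule.** The mean map of phase $t$ is $p_t(M)$. We write
$$p_t(z)=1-(1-z)\sum_{j\ge0}w_j^tz^j,\qquad \kappa_t=\sum_{j\ge1}(w_j^t\gamma^j)^2,\qquad \eta_t=\frac{\kappa_t}{n_t}.$$
Let $(u,t)$ denote the phases strictly between $u$ and $t$. For an interval $I$ of phases, put
$$p_I=\prod_{t\in I}p_t,\qquad n(I)=\sum_{t\in I}n_t,\qquad \eta(I)=\sum_{t\in I}\eta_t,\qquad g(I)=\max_{0\le k<\ell}\theta_k\,p_I(z_k)^2 .$$
Note that $g(\emptyset)=1$. Since $1-z_k\le2\theta_k$ and $|w_0^t|\le1$, the Cauchy–Schwarz inequality gives
$$|1-p_t(z_k)|\le2\theta_k+2\sqrt{\kappa_t\theta_k},\qquad \Big(\sum_{t\in I}\sqrt{\kappa_t}\Big)^2\le n(I)\,\eta(I).\tag{5}$$

Let $\xi^t=e^t-p_t(M)e^{t-1}$ be the noise of phase $t$. Put $y_t=\mathbb E[\xi^t(x^*)^2]$, $y_0=1$ and $\zeta=2^{-12}(\ell+1)^{-3}$.

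**Lemma 4.** *For all $t,T\ge1$,*
$$y_t\ge\zeta\eta_t\sum_{u=0}^{t-1}y_u\,g((u,t)),\qquad \mathrm{MSE}_T\ge\zeta\sum_{u=0}^Ty_u\,p_{(u,T+1)}(z_*)^2 .$$

*Proof.* The $\xi^t$ are martingale differences with conditionally independent coordinates. Hence
$$\mathbb E\big[e^{t-1}(e^{t-1})^\top\big]\succeq\sum_{u<t}y_u\,f_{u,t}f_{u,t}^\top,\qquad f_{u,t}=p_{(u,t)}(M)\mathbf 1_{x^*}.\tag{6}$$

Fix $e$, and condition a trajectory from $x^*$ on its whole sequence of states. The actions $a_j$, $j\ge1$, become independent. If $s_j=0$ and $s_{j+1}=i$, then $a_j$ is uniform on $\{a^*,a^\circ,\mathrm{go}_i\}$.

The variance of a uniform choice among three numbers is one ninth of the sum of their squared pairwise differences. Also, $\Pr(s_j=0)\ge1/(\ell+1)$. The law of total variance therefore gives
$$y_t\ge\frac{\eta_t}{9(\ell+1)}\,\mathbb E\,W(e^{t-1}),$$
where
$$W(e)=\big(e(x^*)-e(x^\circ)\big)^2+\sum_{i=0}^\ell P_{\mathcal S}(0,i)\big(e(0,\mathrm{go}_i)-e(x^\circ)\big)^2 .$$

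Now let $f=p(M)\mathbf 1_{x^*}$, and write $p(z)=p(0)+zh(z)$. Then
$$f(x)=p(0)\mathbf 1_{x^*}(x)+\mathbb E[v(s_1)\mid x_0=x],\qquad v=\tfrac\gamma3\,h(\gamma P_{\mathcal S})\mathbf 1_0 .$$
Thus $W(f)=p(0)^2+\operatorname{Var}(v(s_1)\mid s_0=0)$. For $1\le k<\ell$, this variance is at least
$$P_{\mathcal S}(0,0)\sum_{i\ge1}q_i\big(v(i)-v(0)\big)^2\ge\tfrac23\langle v,(I-P_{\mathcal S})v\rangle\ge\tfrac2{27}\,\theta_k\phi_k(0)^2\big(p(z_k)-p(0)\big)^2 .$$
Since $p(0)^2+(p(z_k)-p(0))^2\ge p(z_k)^2/2$, Lemma 3 gives
$$W(f)\ge\frac{\theta_k\,p(z_k)^2}{432(\ell+1)^2}.$$
This also holds for $k=0$, because $z_0=0$. Together with Equation 6 and $9\cdot432<2^{12}$, it proves the first claim.

For the second claim, note that $\bar f=\frac13p(\gamma P_{\mathcal S})\mathbf 1_0$, so $\langle\bar f,\phi_{\ell-1}\rangle=\frac13p(z_*)\phi_{\ell-1}(0)$. We also have $\mathrm{MSE}_T\ge\mathbb E\langle\bar e^T,\phi_{\ell-1}\rangle^2/(\ell+1)$. Apply Equation 6 with $t=T+1$, and then Lemma 3. ∎

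**Cascades of noise.** Phases $t_1<\dots<t_i$ in an interval $I$ cut the rest of $I$ into $i+1$ possibly empty intervals $I_0,\dots,I_i$. Give this choice the weight $\prod_{l=0}^ig(I_l)\prod_{l=1}^i\zeta\eta_{t_l}$. Unrolling Lemma 4 shows that $y_t$ is at least $\zeta\eta_t$ times the total weight of all such choices in $(0,t)$.

Let $G(I)$ be the total weight in $I$ after each choice of $i$ phases is multiplied by $\mathrm{Cat}_i/4^i\le1$. Here $\mathrm{Cat}_i$ is the $i$th Catalan number. The recursion $\mathrm{Cat}_i=\sum_{l=1}^i\mathrm{Cat}_{l-1}\mathrm{Cat}_{i-l}$ lets us split at every phase without overcounting:
$$y_t\ge\zeta\eta_t\,G((0,t)),\qquad G(I)=g(I)+\frac\zeta4\sum_{t\in I}\eta_t\,G(I_{<t})\,G(I_{>t}).\tag{7}$$

The next lemma limits what an interval of given cost can achieve. If its backups are weak, some time scale survives. If they are strong, they regenerate the noise. Define
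$$\Gamma=2^{15}/\zeta,\qquad \psi(n)=2^{-\frac14\log_2^2(\Gamma(n+1))}.$$

**Lemma 5.** *If $\psi(n(I))\ge1/H$, then $G(I)\ge\psi(n(I))$.*

*Proof.* We use induction on the length of $I$, starting from $G(\emptyset)=1$. Write $n=n(I)$, $\eta=\eta(I)$, $\psi=\psi(n)$, $\Lambda=\log_2(\Gamma(n+1))$ and $S=n+n\eta$.

*Case 1: $S\le2^{-11}/\psi$.* Then $\theta_*\le1/(64S)\le1$, so some $\theta_k$ lies in $[1/(1024S),\,1/(64S)]$. By Equation 5,
$$\sum_{t\in I}|1-p_t(z_k)|\le2\theta_kn+2\sqrt{\theta_kn\eta}\le\tfrac1{32}+\tfrac14 .$$
Hence $p_I(z_k)^2\ge(23/32)^2\ge1/2$, and $G(I)\ge g(I)\ge2^{-11}/S\ge\psi$.

*Case 2: $S>2^{-11}/\psi$.* Since $\Lambda\ge15$, we have $n\le2^{\Lambda-15}\le2^{-15}/\psi$. Therefore $n\eta\ge2^{-12}/\psi$.

For any $t\in I$, the costs $n',n''$ of $I_{<t}$ and $I_{>t}$ satisfy $(n'+1)+(n''+1)\le n+1$. The function $x\mapsto\log_2^2(\Gamma x)$ is increasing and concave on $[1,\infty)$. By the inductive hypothesis,
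$$G(I_{<t})\,G(I_{>t})\ge2^{-(\Lambda-1)^2/2}=\frac{\Gamma(n+1)\psi^2}{\sqrt2}.$$
Equation 7 now gives $G(I)\ge\frac{\zeta\Gamma}{4\sqrt2}\,n\eta\,\psi^2\ge\psi$. ∎

**Completing the proof.** Write $C=C_T$, and set
$$n_0=\frac{\Phi(H)}{4\Gamma}-1,\qquad \beta=6\theta_*+\frac{\ln(2^{13}n_0/\zeta)}{n_0}=O\Big(\frac{\log^{7/2}H}{\Phi(H)}\Big).$$
For large $H$ we have $n_0\ge1$ and $\theta_*\le1/8$. Direct substitution gives $\psi(n_0)=\Phi(H)/(2H)$, so
$$\psi(n_0)\ge\frac1H,\qquad \frac{\zeta\,\psi(n_0)}{256\,\theta_*n_0}\ge1.\tag{8}$$

Call $\sqrt{\kappa_t\theta_*}$ the *strength* of phase $t$. Group the phases $1,\dots,T$ into blocks as follows. A phase of strength above $1/8$ is a block by itself. Within each maximal run of the other phases, repeatedly cut off the shortest initial segment of total strength above $1/8$, and make it a block. Such a segment has strength at most $1/4$. The remainder of the run has strength at most $1/8$ and belongs to no block.

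Let the blocks be $\mathcal B_1,\dots,\mathcal B_d$, and put $\mathcal B_0=\{0\}$ and $\mathcal B_{d+1}=\{T+1\}$. By Equation 5,
$$\eta(\mathcal B_i)\ge\frac1{64\,\theta_*\,n(\mathcal B_i)}\qquad(1\le i\le d).\tag{9}$$

Take $u\in\mathcal B_i$ and $t\in\mathcal B_{i+1}$, where $0\le i\le d$. Each phase in $I=(u,t)$ has strength at most $1/8$, and their total strength is at most $5/8$. By Equation 5 and the inequality $1-x\ge4^{-x}$ on $[0,1/2]$,
$$p_I(z_*)^2\ge16^{-2\theta_*n(I)-5/4}\ge\tfrac1{32}\exp(-6\theta_*n(I)).\tag{10}$$
If $d=0$, the theorem follows from this bound and the term $u=0$ in Lemma 4.

Otherwise, let $G_i=\min_{t\in\mathcal B_i}G((0,t))$. Equation 10 gives $G_1\ge\frac{\theta_*}{32}\exp(-6\theta_*C)$. For $1\le i<d$, let $c_i$ be the cost from the start of $\mathcal B_i$ to the end of $\mathcal B_{i+1}$. Equations 7 and 9 give
$$G_{i+1}\ge G_i\cdot\frac\zeta{256\,\theta_*c_i}\,\min_{u\in\mathcal B_i,\ t\in\mathcal B_{i+1}}G((u,t)).$$
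If $c_i\le n_0$, the factor multiplying $G_i$ is at least $1$, by Lemma 5 and Equation 8. If $c_i>n_0$, then $G\ge g$ and Equation 10 show that it is at least
$$\frac{\zeta\exp(-6\theta_*c_i)}{2^{13}c_i}\ge\exp(-\beta c_i).$$
The last step holds because $\ln(2^{13}x/\zeta)/x$ decreases for $x\ge1$. Since $\sum_ic_i\le2C$, we obtain $G_d\ge G_1\exp(-2\beta C)$.

Finally, keep only the terms $u\in\mathcal B_d$ in the second inequality of Lemma 4. Equations 7, 9 and 10 give
$$\mathrm{MSE}_T\ge\zeta^2\,\eta(\mathcal B_d)\,G_d\,\frac{\exp(-6\theta_*C)}{32}\ge\frac{\zeta^2}{2^{16}C}\exp(-4\beta C).\qquad∎$$

### A.4 Proof of Theorem 3

The three upper bounds come from the one-step rule, Proposition 1, and Theorem 1 with $m=1$ and $\sigma=0$. Stopping inside a cycle changes the last bound only by a factor independent of $T$. The third lower bound follows from Theorem 2.

For the other two, run a fixed rule with finite time constant $\tau$ on the MDP of Appendix A.3. We drop the index $t$ from $p$, $\kappa$, $\eta$ and $n$. Lemma 4 gives
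$$\mathrm{MSE}_T\ge\zeta y_T\ge\zeta(\zeta\kappa/n)^T,\qquad \mathrm{MSE}_T\ge\zeta\,p(z_*)^{2T}.$$

Suppose first that $\kappa\theta_*>1/64$, and put $n_*=\zeta/(64\theta_*)$. Then $(\zeta\kappa/n)^T\ge(n_*/n)^T\ge\exp(-nT/n_*)$. So $\tau\ge n_*\ge\zeta H/1024$, which implies both bounds.

Otherwise, Equation 5 gives $\varrho:=|1-p(z_*)|\le1/2$. Then $p(z_*)^2\ge\exp(-3\varrho)$, and so $\tau\ge n/(3\varrho)$. It remains to bound $\varrho$.

**General weights.** Since $y_T\to0$, we must have $\kappa<n/\zeta$. Equation 5 then gives $\varrho\le4n\sqrt{\theta_*/\zeta}$. Hence $\tau\ge\sqrt{\zeta H}/48$.

**Standard weights.** Here $p(0)=1-\alpha$, so Lemma 4 gives
$$y_t\ge\zeta\eta\sum_{u<t}y_u(1-\alpha)^{2(t-u-1)} .$$
The sum $Y=\sum_{t\ge0}y_t$ is finite because $\tau$ is finite. Summing over $t\ge1$ gives $Y-1\ge\zeta\eta Y/(2\alpha)$, and therefore $\kappa<2\alpha n/\zeta$.

For $x\in[0,1)$ we have $\sum_{j<k}x^j\le2\sum_{j<k}x^{2j}$. Taking $x=\lambda\gamma$ gives
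$$\sum_jw_j\gamma^j\le2\alpha+\frac{2\kappa}\alpha\le\frac{6n}\zeta .$$
Thus $\varrho\le2\theta_*\sum_jw_j\gamma^j\le12\theta_*n/\zeta$, and $\tau\ge\zeta H/576$.

Since $\zeta=\Theta(\log^{-3}H)$, both lower bounds follow. ∎
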